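# A short proof of the high dimensional error bound for penalized and constrained LAD estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Liang and Yang (2022) stated an error bound of order $\sqrt{\max(m,k-m)\log(p)/n}$ for $L_1$ penalized LAD estimation of a $k$-sparse vector under $m$ equality constraints. They assume bounded $k$, restricted eigenvalue conditions, and a noise density that is positive and continuous at the median. Their bound contains an undefined constant $a$. We give a short, self-contained proof of the bound, under their hypotheses and with their probability, for an explicit $a$. This $a$ depends on the noise law, the penalty constant, the sparsity, a restricted eigenvalue and the confidence level. Examples show that the last three dependences are unavoidable, so the statement is false if $a$ is read as a constant of the noise alone. When the curvature inequality used in the original proof holds, we also obtain the bound with the $a$ of that inequality, at an extra failure probability of $2/p$. Both proofs rest on one supermartingale lemma, which replaces covering numbers, symmetrization, contraction and concentration of suprema.

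**Keywords** High dimensional regression · Linear constraints · LADlasso · Near oracle property · Supermartingale

## 1 Introduction

Prior knowledge about regression coefficients can often be written as linear constraints. To use it when the noise is heavy-tailed, Wu et al. (2022) introduced the penalized and constrained least absolute deviation estimator (pcLAD),

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_1+2c\sqrt{n\log p}\,\|\beta\|_1\quad\text{subject to } C\beta=b,\tag{1}$$

where $c>1$. Their main result, Theorem 2 of that paper, bounds $\|\hat\beta-\beta_0\|_2$ when $p>n$. We recall it as (3) below.

We know of two routes to such bounds. Wang (2013), whom Wu et al. follow, covers the sparse unit vectors by a net, cuts the error into blocks and telescopes the loss over the blocks. This route has two gaps, described in Sect. 2. The shorter route uses symmetrization and the contraction principle, usually followed by a concentration theorem; see Belloni and Chernozhukov (2011), Bühlmann and van de Geer (2011), and van de Geer and Müller (2012). Those results have different hypotheses. For instance, Theorem 6.1 of the last paper needs bounded design entries, $k^2\log p\lesssim n$, and a penalty that grows with the confidence level.

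In this paper, all uniform control of the loss comes from Lemma 1, whose proof needs only the inequalities of Jensen and Markov. Theorem 1 deduces (3), with the original hypotheses and probability, for an explicit value of the constant $a$ that Wu et al. leave undefined. A single event gives both the cone condition and the error bound, and no block decomposition or restricted isometry argument is needed.

Our $a$ depends on the sparsity, the design and the confidence level. Proposition 1 shows that it must: **if $a$ is the noise constant of Wang (2013), the published theorem is false.** Theorem 2 recovers what the original argument aims at. It assumes the curvature inequality used there, keeps the constant $a$ of that inequality, and adds $2/p$ to the failure probability.

The ingredients have a history. The potential in the proof of Lemma 1 comes from the minimax forecaster of Cesa-Bianchi et al. (1997), extended to convex Lipschitz losses by Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Exchanging one coordinate at a time is also how the contraction principle is proved (Ledoux and Talagrand 1991). Rakhlin and Sridharan (2015) derive tail bounds from regret bounds. The Gaussian prototype of the lemma is due to Vitale (1996), and Grünwald and Mehta (2017) bound a similar exponential moment through Talagrand's inequality. Rescaling the error by convexity is standard (Bühlmann and van de Geer 2011). For least squares, Bellec and Tsybakov (2016) showed that one penalty can serve all confidence levels.

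Section 2 recalls the stated bound and gives the examples. Section 3 contains the results, and Sect. 4 concludes. The proofs are in the appendices; Appendix A contains the main one.

## 2 Setting and motivating examples

### 2.1 The stated bound

Let $y=X\beta_0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with rows $x_i'$. Let $A$ be the support of $\beta_0$, and put $k=|A|$ and $B=A^c$. The vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere. The following assumptions are those of Wu et al. (2022, Sect. 3.2).

**Assumption 1** The errors are i.i.d. with median zero, and their density $f$ is continuous and positive at $0$.

**Assumption 2** We have $p>n$, and each column of $X$ has norm $\sqrt n$. The matrix $C$ has $m$ rows, $1\le m<k$, with $C\beta_0=b$ and $C_B=0$. There is a partition $A=A_1\cup A_2$ with $C_{A_1}$ square and invertible.

Hence there is $\Phi>0$ such that $\|h_{A_1}\|_1\le\Phi\|h_{A_2}\|_1$ whenever $Ch=0$. Let $\lambda_k^l$ and $\lambda_k^u$ be the minimum and maximum of $\|Xh\|_2^2/n$ over $k$-sparse unit vectors. Let $\theta_{k,k}$ be the maximum of $|\langle Xh,X\tilde h\rangle|/n$ over pairs of such vectors with disjoint supports. Put $\bar c=(c-1)/(c+1)$ and

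$$\Delta=\{h:\bar c\|h_B\|_1\le(1+\Phi)\|h_{A_2}\|_1\},\qquad \kappa=\inf_{0\ne h\in\Delta}\frac{\|Xh\|_1}{n\|h_A\|_2}.$$

Wu et al. write $k_k^l$ for $\kappa$. Fix $c_2>1$ and abbreviate

$$\bar m=\max(m,k-m),\quad \underline m=\min(m,k-m),\quad g=1+1/\bar c,\quad c_1=1+2c_2\sqrt{\lambda_k^u},$$

$$\Gamma=\tfrac54+g(1+\Phi),\quad W=2c(1+\Phi)\sqrt{k-m}+c_1\Gamma\sqrt{2\bar m},\quad \eta=\frac{[\lambda_k^l-\theta_{k,k}(1+\Phi)/\bar c]^2}{\lambda_k^u(1+\Phi)}.$$

**Assumption 3** We have $\lambda_k^l>\theta_{k,k}(1+\Phi)/\bar c$ and

$$\tfrac3{16}\,\kappa\sqrt n>W\sqrt{\log p}.\tag{2}$$

Condition (2) is their (22). They use $\lambda$ both for the total penalty weight and for that weight divided by $n$; in (1) and (2) we follow the scaling of their proof.

Their Theorem 2 asserts that, with probability at least $1-q$, where $q=2p^{1-4\underline m(c_2^2-1)}$,

$$\|\hat\beta-\beta_0\|_2\le\frac{16\{\sqrt2c(1+\Phi)+c_1\Gamma\}\sqrt{g+\Phi}}{a\,\eta}\sqrt{\frac{2\bar m\log p}{n}}.\tag{3}$$

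### 2.2 The constant $a$

Write

$$\rho_i(u)=|\varepsilon_i-u|-|\varepsilon_i|,\qquad L(h)=\sum_{i=1}^n\rho_i(x_i'h).$$

In Wang (2013), $a$ is a constant $a_0>0$ such that

$$P(\pm\varepsilon_1>x)\le\frac1{2+a_0x}\qquad(x\ge0).\tag{4}$$

It enters the proof of Wu et al. through their (62) and (63), which claim that

$$EL(h)\ge\frac a{16}\|Xh\|_2^2\quad\text{whenever }\|Xh\|_1<3n/a.\tag{5}$$

They deduce this from Wang's Lemma 7, according to which $\sum_i|u_i|\min(|u_i|,U)\ge\|u\|_2^2$ if $\|u\|_1<nU/2$. That inequality fails for $u=(2U,0,\dots,0)'$ and $n>4$.

The second gap concerns the probability. Their cone condition is known only on the event

$$\mathcal E=\{\|X'\operatorname{sign}(\varepsilon)\|_\infty\le2\sqrt{n\log p}\},$$

and $q$ does not include $P(\mathcal E^c)$.

Both gaps affect the statement. Part ⟨a⟩ below uses columns with one very large entry, and part ⟨b⟩ uses a column with few nonzero entries.

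**Proposition 1** *Let the errors be standard Cauchy, and let $m=\Phi=1$ and $c=3$. Fix $k\ge2$ and $0<\tau\le1/10$. There is a sequence of models with $n\to\infty$, $p=2n$, $A=\{1,\dots,k\}$, $\tau/8\le\kappa\le\tau$, $\eta\ge0.4$ and $\lambda_k^u\le1.01$. For each fixed $c_2$ it eventually satisfies Assumptions 1–3, and:*

*⟨a⟩ $\hat\beta_{k+1}\sqrt{n/\log p}\to6\pi(k-1)/\tau^2$ in probability.*

*⟨b⟩ $P\big(\hat\beta_{k+2}>6x\sqrt{\log p/n}\big)\ge p^{-38\log(4x)}$ for every $x\ge1$.*

In these models the right side of (3) is at most $C_0c_2\sqrt k\,a^{-1}\sqrt{\log p/n}$, with $C_0$ absolute. Suppose that (3) holds with probability at least $1-q$ for some $a$ free of $n$. Part ⟨a⟩, with $c_2=2$, forces $a=O(\kappa^2/\sqrt k)$. Part ⟨b⟩, with $x=\max(1,C_0c_2\sqrt k/a)$, forces $38\log(4x)\ge4c_2^2-5$, so $a\to0$ as $c_2\to\infty$. Thus any valid $a$ must depend on $\kappa$, $k$ and $c_2$.

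## 3 Statistical properties

Assumptions 1–3 are in force throughout, and the results hold for every solution of (1). Put

$$w=\sqrt{n\log p},\qquad K=4\underline m\,c_2^2,\qquad s=\min\{k,(1+\Phi)^2(k-m)\},$$

so that $p^{-K}\le q$. Let $\Delta_0=\{h:Ch=0,\ \bar c\|h_B\|_1\le\|h_A\|_1\}$. The definition of $\Phi$ and the Cauchy–Schwarz inequality give $\Delta_0\subset\Delta$ and

$$\|h_A\|_1\le\sqrt s\,\|h_A\|_2\qquad(h\in\Delta_0).\tag{6}$$

Testing on a coordinate vector in $A_2$ shows that $\kappa,\lambda_k^l\le1\le\lambda_k^u$. Thus $\eta\le1$ and $c_1>\max(3,2c_2)$. Since $W>5$, condition (2) forces $p>n>256$. Consequently

$$W\ge(2c+3g)\sqrt s+\sqrt{2K},\qquad\sqrt{2n\log(2p)}\le\tfrac32w.\tag{7}$$

Finally, let $\hat h=\hat\beta-\beta_0$. Comparing the objective at $\hat\beta$ and at $\beta_0$ gives, for $h=\hat h$,

$$Ch=0,\qquad L(h)\le2cw(\|h_A\|_1-\|h_B\|_1).\tag{8}$$

Since $L$ is convex and $L(0)=0$, (8) holds on the whole segment from $0$ to $\hat h$.

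### 3.1 The bound under the original assumptions

The first lemma turns a pointwise exponential moment bound into a uniform bound.

**Lemma 1** *Let $t,r,\ell>0$. Let $\xi_1,\dots,\xi_n$ be independent random $\ell$-Lipschitz functions on $\mathbb R$ with $Ee^{t\xi_i(u)}\le1$ for every $u$. Then, with probability at least $1-p^{-K}$,*

$$\sup_{\|h\|_1\le r}\sum_{i=1}^n\xi_i(x_i'h)<\ell r\sqrt{2n\log(2p)}+\frac{K\log p}{t}.$$

The second lemma supplies the pointwise bound.

**Lemma 2** *For each $Q\ge1$ there is $\alpha>0$, depending only on $Q$ and the error law, such that*

$$P(\pm\varepsilon_1>x)\le\tfrac12e^{-\min(\alpha x,Q)}\qquad(x\ge0).\tag{9}$$

*For any such $\alpha$, if $0<t\le\alpha/4$, $0\le\delta\le1/4$ and $|u|\le Q/(4t)$, then*

$$E\exp\big(t\{\delta|u|-\rho_i(u)-2\delta^2/\alpha\}\big)\le1.$$

**Theorem 1** *Under Assumptions 1–3, let $\alpha$ satisfy (9) with $Q=300K$. With probability at least $1-p^{-K}\ge1-q$,*

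$$\|\hat\beta-\beta_0\|_1<\frac D\alpha\sqrt{\frac{\log p}n},\qquad D=\frac{60(2c+3)^2c_2^2\,\bar m}{\kappa^2}.\tag{10}$$

*In particular, (3) holds with probability at least $1-q$ for*

$$a=\frac{\alpha\,\kappa^2}{3(2c+3)c_2^2\sqrt{\bar m}}.\tag{11}$$

**Remark 1** Wu et al. work with $k=O(1)$. If $c$ and $c_2$ are fixed and $\kappa$ is bounded away from zero, then (11) can be bounded away from zero as well, and their rate (23) follows. Proposition 1⟨a⟩ shows that the factor $\kappa^2/\sqrt{\bar m}$ has the best possible order, already for $m=1$.

### 3.2 The bound under a curvature condition

A better $a$ is available when the expected loss is known to be curved. We need one deterministic lemma.

**Lemma 3** *For $h\in\Delta_0$ we have $\max\{\|h_A\|_2,\ \|h\|_2/\sqrt g\}\le\|Xh\|_2/\sqrt{n\eta}$.*

**Theorem 2** *Under Assumptions 1–3, let $a>0$, $\gamma=\max(\kappa,\sqrt\eta)$ and $R=16W\sqrt{\log p}/(a\gamma)$. Suppose that*

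$$EL(h)\ge aR^2/16\quad\text{for all }h\in\Delta_0\text{ with }\|Xh\|_2=R.\tag{12}$$

*Then the probability that $\mathcal E$ occurs and (3) fails is at most $p^{-K}$. Hence (3) holds with probability at least $1-q-2/p$.*

**Remark 2** Condition (12) holds in each of the following cases.

⟨a⟩ The inequality (5) of the original proof is valid on $\Delta_0$.

⟨b⟩ The errors satisfy (4), $a=a_0$, and $8gW\max_{i,j}|x_{ij}|\sqrt{s\log p/n}\le3\gamma^2$.

⟨c⟩ The errors satisfy (4), $\|Xh\|_1\ge\nu\sqrt n\|Xh\|_2$ on $\Delta_0$, $a=a_0\nu^2$, and $8W\sqrt{\log p/n}\le3\nu\gamma$.

With the other constants fixed, ⟨b⟩ gives (3) with Wang's constant when the entries are bounded and $k^2\log p=o(n)$. Case ⟨c⟩ gives the rate $\sqrt{\bar m\log p/n}$ when $k\log p=o(n)$.

The models of Proposition 1 eventually satisfy ⟨c⟩ with $\nu=\tau/(8g\sqrt s)$, because $\|Xh\|_2\le\sqrt n\|h\|_1$. This $\nu$ is free of $c_2$, so the term $2/p$ cannot simply be deleted.

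### 3.3 Discussion on inequality constraints

The proofs use the estimator only through (8). Both theorems therefore remain true if (1) carries further constraints that $\beta_0$ satisfies. This covers linear inequalities, and also the constraints $\beta_M=0$ with $M\subset B$ allowed by Wu et al.

## 4 Discussion

The high dimensional pcLAD bound follows from one supermartingale and one integral in a single variable, once $a$ is allowed the dependences that Proposition 1 shows to be necessary. Since $k/2\le\bar m\le k$, the rate has the same order as the unconstrained rate $\sqrt{k\log p/n}$.

We have not optimized the numerical constants in Theorem 1. For very heavy tails its $\alpha$ is extremely small, and Theorem 2 is the more useful statement when it applies. The fixed dimensional oracle theorem of Wu et al. is a separate result and is not treated here.

## Appendix A

**Proof of Lemma 1** Let $U=\{Xh:\|h\|_1\le r\}$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the $\xi_i$. For $0\le i\le n$ put

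$$Z_i=E_\sigma\sup_{u\in U}\Big\{\sum_{j\le i}\xi_j(u_j)+\ell\sum_{j>i}\sigma_ju_j\Big\}.$$

Then $Z_n$ is the supremum in the lemma, and $Z_0=\ell rE\|X'\sigma\|_\infty$.

Fix $i\ge1$, and let $G(u)$ be the expression in braces without its $i$th term. Put

$$S_\pm=\sup_{u\in U}\{G(u)\pm\ell u_i\},\qquad v=\frac{S_+-S_-}{2\ell}.$$

For every $u\in U$,

$$G(u)+\xi_i(u_i)-\xi_i(v)\le G(u)+\ell|u_i-v|\le\max\{S_+-\ell v,\ S_-+\ell v\}=\frac{S_++S_-}2.$$

Taking the supremum over $u$ and averaging over $\sigma$ gives $Z_i\le Z_{i-1}+E_\sigma\xi_i(v)$. The point $v$ depends only on $\xi_1,\dots,\xi_{i-1}$ and $\sigma$. By Jensen's inequality,

$$E\big[e^{t(Z_i-Z_{i-1})}\mid\xi_1,\dots,\xi_{i-1}\big]\le E_\sigma E_{\xi_i}e^{t\xi_i(v)}\le1.$$

Hence $Ee^{t(Z_n-Z_0)}\le1$, and Markov's inequality gives $P(Z_n\ge Z_0+K\log p/t)\le p^{-K}$.

Finally, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $\exp(\mu E\|X'\sigma\|_\infty)\le2pe^{n\mu^2/2}$ for $\mu>0$. The choice $\mu=\sqrt{2\log(2p)/n}$ yields $Z_0\le\ell r\sqrt{2n\log(2p)}$. □

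**Proof of Lemma 2** By Assumption 1 there are $0<x_0\le x_1$ such that $2P(\pm\varepsilon_1>x)$ is at most $e^{-f(0)x}$ on $[0,x_0]$ and at most $e^{-Q}$ on $[x_1,\infty)$. Since tail probabilities are nonincreasing, $\alpha=f(0)x_0/x_1$ satisfies (9).

For the second claim we may assume $u\ge0$, replacing $\varepsilon_i$ by $-\varepsilon_i$ otherwise. Then $-\rho_i(u)=2Y-u$, where $Y=\min\{\max(\varepsilon_i,0),u\}$. From $\log z\le z-1$ we get

$$\frac1t\log Ee^{t\{\delta u-\rho_i(u)\}}\le(\delta-1)u+\frac{Ee^{2tY}-1}t=\int_0^u\big\{\delta-1+2e^{2tx}P(\varepsilon_i>x)\big\}\,dx.$$

On $[0,u]$ we have $4tx\le\min(\alpha x,Q)$, so

$$2e^{2tx}P(\varepsilon_i>x)\le e^{-\min(\alpha x,Q)/2}\le1-\tfrac14\min(\alpha x,1).$$

The integral is therefore at most $\int_0^{4\delta/\alpha}(\delta-\alpha x/4)\,dx=2\delta^2/\alpha$. □

**Proof of Theorem 1** Put

$$r=\frac D\alpha\sqrt{\frac{\log p}n},\qquad\delta=\frac{2c+3}\kappa\sqrt{\frac{s\log p}n},\qquad t=\frac{15K\alpha}D,\qquad T=\frac Q{4t}=\frac{5D}\alpha.$$

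Then $\delta<1/5$ by (2) and (7), and $t\le\alpha/4$ because $D\ge60K$. Let $\bar u$ be the point of $[-T,T]$ nearest to $u$. By Lemma 2, the functions

$$\xi_i(u)=\delta|\bar u|-\rho_i(\bar u)-2\delta^2/\alpha$$

satisfy the hypotheses of Lemma 1 with $\ell=6/5$. Moreover $|u-\bar u|\le u^2/(4T)$ and $\|Xh\|_2\le\sqrt n\|h\|_1$. So with probability at least $1-p^{-K}$, every $h$ with $\|h\|_1\le r$ satisfies

$$\delta\|Xh\|_1-L(h)\le\frac95wr+\frac{K\log p}t+\frac{2n\delta^2}\alpha+\frac65\cdot\frac{nr^2}{4T}\le2wr.\tag{13}$$

Indeed, $wr=D\log p/\alpha$ and $s\le2\bar m$, so each of the three terms after $\frac95wr$ is at most $wr/15$.

On this event, suppose that $\|\hat h\|_1\ge r$, and let $h=r\hat h/\|\hat h\|_1$. Adding (8) and (13) gives

$$\delta\|Xh\|_1\le2w\{(c+1)\|h_A\|_1-(c-1)\|h_B\|_1\}.$$

The left side is nonnegative, so $h\in\Delta_0$ and $h_A\ne0$. The definition of $\kappa$ and (6) now give

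$$(2c+3)w\sqrt s\,\|h_A\|_2=\delta n\kappa\|h_A\|_2\le\delta\|Xh\|_1\le(2c+2)w\sqrt s\,\|h_A\|_2.$$

This contradiction proves (10).

Since $\eta\le1$ and $g>2$, the right side of (3) is at least $20(2c+3)a^{-1}\sqrt{\bar m\log p/n}$. For the $a$ in (11) this equals $r$. As $\|\hat h\|_2\le\|\hat h\|_1$, (3) follows. □

## Appendix B

**Proof of Lemma 3** We use the polytope idea of Cai and Zhang (2014). Let $h\ne0$, let $J$ index its $k$ largest coordinates in absolute value, and put $z=\|h_J\|_2/\sqrt k$. Then

$$\|h_{J^c}\|_\infty\le z,\qquad\|h_{J^c}\|_1\le\|h_B\|_1\le\|h_A\|_1/\bar c\le kz/\bar c.$$

Multiplying these bounds gives $\|h\|_2^2\le g\|h_J\|_2^2$. Also $\|h_A\|_2\le\|h_J\|_2$.

The vector $\bar c\,h_{J^c}/z$ lies in the polytope $\{v\in\mathbb R^{J^c}:\|v\|_\infty\le1,\ \|v\|_1\le k\}$. A linear functional attains its maximum there at a $k$-sparse vector with entries in $\{0,\pm1\}$. Hence $|\langle Xh_J,Xh_{J^c}\rangle|\le n\theta_{k,k}\|h_J\|_2^2/\bar c$, and

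$$\sqrt{n\lambda_k^u}\,\|h_J\|_2\|Xh\|_2\ge\langle Xh_J,Xh\rangle\ge n(\lambda_k^l-\theta_{k,k}/\bar c)\|h_J\|_2^2.$$

Thus $\|Xh\|_2\ge\sqrt{n\eta}\,\|h_J\|_2$. □

**Proof of Theorem 2** By Lemma 3 and $\|Xh\|_1\le\sqrt n\|Xh\|_2$, we have $\|Xh\|_2\ge\gamma\sqrt n\|h_A\|_2$ on $\Delta_0$. So every $h\in\Delta_0$ with $\|Xh\|_2=R$ satisfies

$$\|h_A\|_1\le r_0:=\frac{\sqrt s\,R}{\gamma\sqrt n},\qquad\|h\|_1\le gr_0.$$

Put $t=\sqrt{2K\log p}/R$ and

$$\xi_i(u)=-\rho_i(u)-t^{-1}\log Ee^{-t\rho_i(u)}.$$

Both terms are $1$-Lipschitz, and $Ee^{t\xi_i(u)}=1$. Hoeffding's lemma (Hoeffding 1963) states that $\log Ee^{tV}\le tEV+t^2u^2/2$ if $|V|\le|u|$. It gives $\xi_i(u)\ge E\rho_i(u)-\rho_i(u)-tu^2/2$. Apply Lemma 1 with $\ell=2$ and $r=gr_0$. With probability at least $1-p^{-K}$, all the above $h$ satisfy

$$EL(h)-L(h)<3gwr_0+R\sqrt{2K\log p}.\tag{14}$$

Suppose that $\mathcal E$ also occurs. Convexity gives $L(\hat h)\ge-\operatorname{sign}(\varepsilon)'X\hat h\ge-2w\|\hat h\|_1$, so $\hat h\in\Delta_0$ by (8). If $\|X\hat h\|_2\ge R$, take $h=R\hat h/\|X\hat h\|_2$. Then (8), (14), (7) and $\gamma\le1$ give

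$$EL(h)<(2c+3g)wr_0+R\sqrt{2K\log p}\le\frac{RW\sqrt{\log p}}\gamma=\frac{aR^2}{16},$$

contrary to (12). So $\|X\hat h\|_2<R$, and Lemma 3 yields

$$\|\hat h\|_2\le\frac{16W\sqrt g}{a\eta}\sqrt{\frac{\log p}n}.$$

This implies (3), because $W\le\{\sqrt2c(1+\Phi)+c_1\Gamma\}\sqrt{2\bar m}$. Finally, Hoeffding's inequality and a union bound give $P(\mathcal E^c)\le2pe^{-2\log p}=2/p$. □

**Proof of Remark 2** By (2), $R<3\sqrt n/a$. Thus $\|Xh\|_2=R$ implies $\|Xh\|_1<3n/a$, which proves ⟨a⟩.

Under (4),

$$E\rho_i(u)\ge\int_0^{|u|}\frac{a_0x}{2+a_0x}\,dx\ge\frac{a_0u^2}{4+2a_0|u|}.$$

In case ⟨b⟩, $|x_i'h|\le gr_0\max_{i,j}|x_{ij}|\le6/a_0$, so every denominator is at most $16$. In case ⟨c⟩, $a_0\nu R\le6\sqrt n$, and the Cauchy–Schwarz inequality gives

$$EL(h)\ge\frac{a_0\|Xh\|_1^2}{4n+2a_0\|Xh\|_1}\ge\frac{a_0\nu^2R^2}{4+2a_0\nu R/\sqrt n}\ge\frac{aR^2}{16}.\qquad\square$$

## Appendix C

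**Proof of Proposition 1** Let $\beta_{0j}=1$ for $j\le k$, and let the constraint be $\beta_1=1$. Put $d=k-1$, and let $n$ be a large multiple of $2^{k+2}$. Take $V_1,\dots,V_{k+1}\in\{\pm1\}^{n/2}$ whose rows run equally often through all sign patterns. The rows of $X$ form four groups, and all entries not mentioned are zero.

1. On the first $n/2$ rows, column $j\le k$ equals $\tau V_j$, and column $k+1$ equals $\tau\big(\frac2d\sum_{j=2}^kV_j+V_{k+1}/\sqrt d\big)$.
2. Each of these $k+1$ columns has one row of its own, whose entry brings the column norm to $\sqrt n$.
3. On $N=\lceil37\log p\rceil$ further rows, column $k+2$ equals $\sqrt{n/N}$.
4. On the remaining rows, the other columns are sign vectors scaled to norm $\sqrt n$, with all pairwise correlations $o(1)$. Independent random signs have this property with probability tending to one, by Hoeffding's inequality.

*The assumptions.* The block of $X'X/n-I$ on the first $k+1$ columns has operator norm $\tau^2/\sqrt d\le0.01$. So for large $n$ we have $\lambda_k^l\ge0.99$, $\lambda_k^u\le1.01$ and $\theta_{k,k}\le0.01$. Since $(1+\Phi)/\bar c=4$, the first part of Assumption 3 holds, and $\eta\ge0.4$.

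On the first group of rows, $Xh=\tau\sum_jv_jV_j$, where

$$v_1=h_1,\qquad v_j=h_j+2h_{k+1}/d\quad(2\le j\le k),\qquad v_{k+1}=h_{k+1}/\sqrt d.$$

In particular $\|h_A\|_2\le\sqrt5\|v\|_2$. A sum $S=\sum_jv_j\sigma_j$ of independent signs has $ES^4\le3\|v\|_2^4$, so Hölder's inequality gives $E|S|\ge\|v\|_2/\sqrt3$. Hence $\kappa\ge\tau/(2\sqrt{15})\ge\tau/8$. Testing on the second coordinate vector gives $\kappa\le\tau/2+n^{-1/2}\le\tau$. Thus (2) holds for large $n$.

The objective (1) separates into three parts: the first $k+1$ coordinates, coordinate $k+2$, and the rest.

*Part ⟨a⟩.* In the first part put $h=z\sqrt{\log p/n}$ with $z_1=0$, and define $v$ from $z$ as above. Subtract the value at $z=0$ and divide by $\log p$. We have $E\rho_i(u)\sim u^2/\pi$ as $u\to0$. For fixed $z$, the loss has variance $O(\log p)$, and the rows of the second group contribute $O(\sqrt{\log p})$. The rescaled objective therefore converges in probability to

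$$\frac{\tau^2}{2\pi}\Big(\sum_{j=2}^kv_j^2+\frac{z_{k+1}^2}d\Big)+6\Big(\sum_{j=2}^kv_j-2z_{k+1}+|z_{k+1}|\Big).$$

This function has a unique minimizer, at which $z_{k+1}=6\pi d/\tau^2$. If random convex functions on a Euclidean space converge pointwise in probability to a function with a unique minimizer, then their minimizers converge to it in probability (Andersen and Gill 1982, Appendix II). This proves ⟨a⟩.

*Part ⟨b⟩.* Suppose that all $N$ errors of the third group exceed $x$. For $\beta_{k+2}<x\sqrt{N/n}$, the objective then has slope at most $-\sqrt{nN}+6\sqrt{n\log p}<0$ in that coordinate. So $\hat\beta_{k+2}\ge x\sqrt{N/n}>6x\sqrt{\log p/n}$. For $x\ge1$ we have $P(\varepsilon_1>x)=\arctan(1/x)/\pi\ge1/(4x)$. The event therefore has probability at least $(4x)^{-N}\ge p^{-38\log(4x)}$. □

## References

Andersen PK, Gill RD (1982) Cox's regression model for counting processes: a large sample study. Ann Stat 10:1100–1120

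Bellec PC, Tsybakov AB (2016) Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675

Belloni A, Chernozhukov V (2011) $\ell_1$-penalized quantile regression in high-dimensional sparse models. Ann Stat 39:82–130

Bühlmann P, van de Geer S (2011) Statistics for high-dimensional data. Springer, Berlin

Cai TT, Zhang A (2014) Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans Inf Theory 60:122–132

Cesa-Bianchi N, Freund Y, Haussler D, Helmbold DP, Schapire RE, Warmuth MK (1997) How to use expert advice. J ACM 44:427–485

Cesa-Bianchi N, Shamir O (2011) Efficient transductive online learning via randomized rounding. arXiv:1106.2429

Grünwald PD, Mehta NA (2017) A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

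Ledoux M, Talagrand M (1991) Probability in Banach spaces. Springer, Berlin

Rakhlin A, Shamir O, Sridharan K (2012) Relax and localize: from value to algorithms. arXiv:1204.0870

Rakhlin A, Sridharan K (2015) On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925

van de Geer S, Müller P (2012) Quasi-likelihood and/or robust estimation in high dimensions. Stat Sci 27:469–480

Vitale RA (1996) The Wills functional and Gaussian processes. Ann Probab 24:2172–2178

Wang L (2013) The $L_1$ penalized LAD estimator for high dimensional linear regression. J Multivar Anal 120:135–151. Statements are quoted from arXiv:1202.6347

Wu X, Liang R, Yang H (2022) Penalized and constrained LAD estimation in fixed and high dimension. Stat Pap 63:53–95
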